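# How many local maxima can random restarts find? A covariance-free bound for preconditioned gradient flow on equal-mean channelized quadratic observers

Claude

*Autonomous unpublished manuscript*

## Abstract

For two Gaussian image classes with equal means, a channelized quadratic observer with $L$ channels has up to $L+1$ locally optimal channel sets. Kupinski and Clarkson suggested locating them by restarting a gradient algorithm at random. We ask how many of them restarts can find on the most favorable problem. The algorithm we analyze is the small-step limit of their iteration when one class is white, and a preconditioned version of it otherwise. For zero-mean Gaussian starts, $n$ restarts reach only $O(\sqrt{\ln L\,\ln n})$ of the maxima with high probability. If all $L+1$ maxima exist, finding them takes $\exp[\Omega(L^2)]$ restarts on average. The constants do not depend on the covariances or the image size.

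These results come from a random matrix inequality. If $\mathbf D$ is any real symmetric matrix of rank at least $L$ and $\mathbf G$ is a standard Gaussian matrix with $L$ rows, the number of positive eigenvalues of $\mathbf{GDG}^\dagger$ has variance at most $\ln L+2$. It deviates from its mean by $k$ with probability at most $c_1\exp[-c_2k^2/\ln(eL/k)]$. The orders $\ln L$ and $L^2$ cannot be improved.

## 1. INTRODUCTION

A channelized quadratic observer (CQO) reduces an $M$-dimensional image $\mathbf g$ to $\mathbf v=\mathbf{Tg}$, where $\mathbf T$ is $L\times M$, and applies the Gaussian likelihood ratio to $\mathbf v$. Kupinski and Clarkson [1] choose $\mathbf T$ by gradient ascent on a figure of merit (FOM), which avoids inverting the image covariances $\mathbf K_1$ and $\mathbf K_2$.

For equal class means, they showed that Jeffreys' divergence (J) has at most $L+1$ local maxima. The maximum labeled $N$ uses the $N$ largest and the $L-N$ smallest eigenvalues of $\mathbf K_2^{-1}\mathbf K_1$. They observed that random restarts would in principle find every one of these.

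The list is short, so one might expect restarts to cover it quickly, at least for well-balanced covariances or a well-chosen starting distribution. We show that this never happens for large $L$, for the gradient flows and zero-mean Gaussian starts defined in Section 3. On every problem, a number of restarts polynomial in $L$ reaches only $O(\ln L)$ neighboring values of $N$.

Section 2 reviews related work and Section 3 states the problem. Section 4 reduces it to counting the positive eigenvalues of a random matrix. The main results are the variance bound in Section 5 and the large-deviation bound in Section 6. Section 7 applies them to restarts, and Section 8 gives an example and discusses sharpness. Two supporting estimates are proved in the Appendices.

## 2. RELATED WORK

### A. Channel Optimization

The eigenvector solution for equal means is classical [2] and has been extended to other $f$-divergences [3]. The same choice between the two ends of a spectrum occurs in extreme components analysis [4]. For general Gaussian classes, Chen and Kortje [5] report that randomly initialized gradient searches perform worse than searches with structured starts. Section 4 follows the standard analysis of Rayleigh-quotient flows [6] and of saddle avoidance [7].

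### B. Index of a Random Matrix

We call the number of positive eigenvalues of a symmetric matrix its *index*. For the $L\times L$ Gaussian orthogonal ensemble (GOE), the index is asymptotically normal with variance $\pi^{-2}\ln L$ [8]. A Coulomb-gas calculation [9] gives an exponent of order $k^2/\ln(L/k)$ for deviations of size $k\ll L$. Logarithmic bounds are also known for white sample covariance matrices [10]. Local laws for nonwhite covariances [11] require bounds and regularity of the population spectrum, and they lose a factor $L^\epsilon$.

Our question requires a bound that is uniform over all indefinite matrices. The best such bound we know of comes from the bounded-difference argument for independent rows [12]. It gives variance of order $L$ and the tail $2\exp(-2k^2/L)$. We replace these by bounds of the GOE form, with no regularity assumption on the spectrum.

### C. Sources of the Methods

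Appendix A combines Kane's bound on Gaussian surface area [13] with an average over a random direction. That device is used in [14,15] to bound inverses of Gaussian matrices; here the direction is anisotropic. The martingale in Section 5 is the one from Maurey's proof of Gaussian concentration [16]. Appendix B removes rows one at a time, as in the level-repulsion argument of [17].

## 3. FORMULATION OF THE PROBLEM

The classes are Gaussian with equal means and positive definite covariances. We assume $\operatorname{rank}(\mathbf K_1-\mathbf K_2)\ge L$, since otherwise fewer channels lose nothing. A dagger denotes the transpose, $\langle\cdot\rangle$ an expectation, $\|\cdot\|$ the operator norm, and $\|\cdot\|_F$ the Frobenius norm. The numbers $c_1,c_2,\ldots$ are positive absolute constants.

Let $\mathbf C_i=\mathbf{TK}_i\mathbf T^\dagger$, and let $\mu_1,\dots,\mu_L$ be the eigenvalues of $\mathbf R_{12}=\mathbf C_2^{-1}\mathbf C_1$. These depend only on the row space of $\mathbf T$, which is a point of the Grassmannian $\mathbf{Gr}(L,M)$.

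We consider FOMs $F(\mathbf T)=\Phi(\mu_1,\dots,\mu_L)$ with $\Phi$ symmetric. Wherever no $\mu_l$ equals one, we require that $F$ be real analytic, that $\Phi$ be continuously differentiable, and that

$$(\mu_l-1)\,\Phi_l>0,\qquad \Phi_l=\partial\Phi/\partial\mu_l. \tag{1}$$

All five FOMs of [1] qualify. Put $x_l=\mu_l+\mu_l^{-1}-2$. The two Kullback–Leibler divergences are $\frac12\sum(\mu_l^{\pm1}-1\mp\ln\mu_l)$. Also $J=\frac12\sum x_l$ and $G(0)=\sum\ln(1+x_l/4)$. By Eq. (61) of [1], the area under the ROC curve is

$$\mathrm{AUC}=1-\frac1{4\pi}\int_{-\infty}^{\infty}\prod_l\left[1+(\alpha^2+\tfrac14)x_l\right]^{-1/2}\frac{d\alpha}{\alpha^2+\frac14}.$$

This is analytic in $\mathbf T$ when all $x_l>0$, because the product is a power of a determinant and has modulus at most one on a complex neighborhood.

Let $\Delta(\mathbf T)=\nabla F(\mathbf T)$. Fix $a,b$ with $a\mathbf K_1+b\mathbf K_2$ positive definite, and fix a positive definite $M\times M$ matrix $\boldsymbol\Pi$. The algorithm we study is

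$$\frac{d\mathbf T}{dt}=(a\mathbf C_1+b\mathbf C_2)\,\Delta(\mathbf T)\,\boldsymbol\Pi . \tag{2}$$

Since $\Delta(\mathbf{MT})=(\mathbf M^\dagger)^{-1}\Delta(\mathbf T)$ for invertible $\mathbf M$, this is a gradient flow for an analytic metric on $\mathbf{Gr}(L,M)$.

If one class is white, we may take $a\mathbf K_1+b\mathbf K_2=\boldsymbol\Pi=\mathbf I$. Then Eq. (2) is the small-step limit of the iteration $\mathbf T\mapsto\mathbf T+\epsilon\mathbf{TT}^\dagger\Delta$, which is Eq. (26) of [1]. For general covariances, Eq. (2) includes that limit applied to prewhitened data. It also includes the variant with $\mathbf{TT}^\dagger$ replaced by $\mathbf C_2$, which needs no $M\times M$ inverse.

A *Gaussian start* is

$$\mathbf T^{(0)}=(\mathbf G_0+\mathbf W)\boldsymbol\Sigma^{1/2}, \tag{3}$$

where $\mathbf W$ has independent standard normal entries, $\mathbf G_0$ is fixed, and $\boldsymbol\Sigma$ is positive definite. The start is *centered* if $\mathbf G_0=\mathbf 0$.

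**Restart Problem.** Over all choices of $M$, $\mathbf K_1$, $\mathbf K_2$, and $\boldsymbol\Sigma$, how many different local maxima can $n$ runs of Eq. (2) from centered Gaussian starts be expected to reach?

## 4. REDUCTION TO THE INDEX

Suppose that $\mathbf K_2^{-1}\mathbf K_1$ has at least $N$ eigenvalues above one and at least $L-N$ below one. Let $\mathcal M_N$ be the set of subspaces spanned by eigenvectors for its $N$ largest and $L-N$ smallest eigenvalues. These are the local maxima described in [1]. When eigenvalues are repeated, we count each $\mathcal M_N$ once.

**Proposition 1**

For almost every $\mathbf T^{(0)}$, the flow in Eq. (2) converges to a point of $\mathcal M_N$, where $N$ is the index of $\mathbf T^{(0)}(\mathbf K_1-\mathbf K_2)\mathbf T^{(0)\dagger}$.

**Proof**

This index is the number of $\mu_l$ above one, and for almost every start no $\mu_l$ equals one. At a given time, choose the rows $\mathbf t_l^\dagger$ of $\mathbf T$ so that $\mathbf C_2=\mathbf I$ and $\mathbf C_1=\operatorname{diag}(\mu_l)$. Put $\mathbf r_l=(\mathbf K_1-\mu_l\mathbf K_2)\mathbf t_l$.

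By first-order perturbation theory, the one-sided derivatives of the eigenvalues that equal $\mu$ are the eigenvalues of the matrix

$$\left[\dot{\mathbf t}_l^\dagger\mathbf r_m+\mathbf r_l^\dagger\dot{\mathbf t}_m\right]_{l,m:\ \mu_l=\mu_m=\mu}. \tag{4}$$

Likewise, the rows of $\Delta$ are $2\Phi_l\mathbf r_l^\dagger$, also at repeated eigenvalues [18]. Hence $\dot{\mathbf t}_l=2(a\mu_l+b)\Phi_l\boldsymbol\Pi\mathbf r_l$, with $a\mu_l+b>0$.

By symmetry, $\Phi_l$ takes a single value on the indices in Eq. (4). That matrix is therefore $4(a\mu+b)\Phi_l$ times the positive semidefinite matrix $[\mathbf r_l^\dagger\boldsymbol\Pi\mathbf r_m]$. By Eq. (1), no eigenvalue moves toward one. Thus $N$ is constant, and the trajectory stays in a compact set on which $F$ is analytic. By Łojasiewicz's theorem [19], it converges to a critical point.

At this point all $\mathbf r_l$ vanish, so the channels are eigenvectors. If the point is not in $\mathcal M_N$, some unused $\mathbf K_2$-normalized eigenvector $\mathbf t$ has an eigenvalue $\kappa$ with $\kappa>\mu_l>1$ or $\kappa<\mu_l<1$. Replacing $\mathbf t_l$ by $\mathbf t_l\cos\theta+\mathbf t\sin\theta$ gives $F''(0)=2(\kappa-\mu_l)\Phi_l>0$. The linearized flow therefore has an unstable direction.

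By the center-stable manifold theorem, each such point has a neighborhood in which the trajectories that never leave lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all such points. Preimages of null sets under the flow at integer times are null, so the starts that converge to these points form a null set. ∎

From now on we write

$$\mathbf D=\boldsymbol\Sigma^{1/2}(\mathbf K_1-\mathbf K_2)\boldsymbol\Sigma^{1/2},\qquad N(\mathbf G)=\text{index of }\mathbf{GDG}^\dagger. \tag{5}$$

A run started from Eq. (3) ends at the maximum labeled $N(\mathbf G_0+\mathbf W)$.

In the next two proofs we may assume that $\mathbf D$ is invertible and $M\ge2L$. To see this, pad $\mathbf D$ with zeros, give $\mathbf G$ the corresponding extra Gaussian columns, and add $\epsilon\mathbf I$ to $\mathbf D$. Since $\operatorname{rank}\mathbf D\ge L$, the original matrix $\mathbf{GDG}^\dagger$ is almost surely invertible. The index therefore converges almost surely as $\epsilon\to0$, and the bounds pass to the limit.

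## 5. VARIANCE OF THE INDEX

**Proposition 2**

Let $\mathbf D$ be any real symmetric matrix of rank at least $L$, let $\mathbf G_0$ be arbitrary, and let $N=N(\mathbf G_0+\mathbf W)$. Then

$$\operatorname{Var}N\le\ln L+2, \tag{6}$$

and for every $y>0$,

$$\Pr\left[|N-\langle N\rangle|\ge1+\sqrt{2y(\ln L+2y)}\right]\le4e^{-y}. \tag{7}$$

**Proof**

Define the smoothed index $N_s(\mathbf G)=\langle N(\mathbf G+\sqrt s\,\mathbf W)\rangle$ for $0<s\le1$. Let $\mathbf B_t$ be a standard Brownian motion in the space of $L\times M$ matrices. Appendix A shows that

$$\|\nabla N_s(\mathbf G)\|_F\le s^{-1/2}\ \text{ for all }\mathbf G,\qquad \big\langle\|\nabla N_s(\mathbf G_0+\mathbf B_{1-s})\|_F\big\rangle\le\sqrt L. \tag{8}$$

The process $Y_t=N_{1-t}(\mathbf G_0+\mathbf B_t)$ is a bounded martingale with $Y_0=\langle N\rangle$ and limit $Y_1=N(\mathbf G_0+\mathbf B_1)$. By Itô's formula, its quadratic variation grows at the rate $\|\nabla N_{1-t}\|_F^2$.

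Up to time $1-s$, the quadratic variation is at most $\ln(1/s)$ on every path. Hence

$$\operatorname{Var}Y_{1-s}\le\ln(1/s),\qquad \Pr\big[|Y_{1-s}-Y_0|\ge z\big]\le2\exp\left[-\frac{z^2}{2\ln(1/s)}\right]. \tag{9}$$

For the remaining time we use both parts of Eq. (8):

$$\big\langle(Y_1-Y_{1-s})^2\big\rangle\le\int_0^s\sqrt{L/s'}\,ds'=2\sqrt{sL}. \tag{10}$$

Martingale increments are orthogonal, so the choice $s=1/L$ gives Eq. (6).

For Eq. (7), take $s=e^{-2y}/L$. Equation (9) with $z=\sqrt{2y\ln(1/s)}$ gives probability at most $2e^{-y}$. Equation (10) and Chebyshev's inequality give $\Pr[|Y_1-Y_{1-s}|\ge1]\le2e^{-y}$. ∎

With 1000 channels, for example, the label of the maximum reached has standard deviation below three. Because $\mathbf G_0$ is arbitrary, this also applies to restarts made by adding Gaussian noise to a fixed channel matrix.

## 6. LARGE DEVIATIONS OF THE INDEX

For deviations much larger than $\ln L$, Eq. (7) gives only an exponential tail. For centered starts the tail is much smaller.

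**Proposition 3**

Let $\mathbf D$ be any real symmetric matrix of rank at least $L$, and let $N=N(\mathbf W)$. For $1\le k\le L$,

$$\Pr\big[|N-\langle N\rangle|\ge k\big]\le c_1\exp\left[-\frac{c_2k^2}{\ln(eL/k)}\right]. \tag{11}$$

**Proof**

The range $k<2$ is absorbed in $c_1$. If $2\le k\le200\ln(2L)$, apply Eq. (7) with $y$ equal to a sufficiently small absolute multiple of $k^2/\ln(2L)$. This gives Eq. (11), since $\ln(2L)/\ln(eL/k)$ is bounded in that range.

For larger $k$, put $r=\lfloor k/12\rfloor$. Then $r\ge k/24$ and $8\ln(2L)\le r\le L$. Define

$$\tau=\tfrac18(r/L)^{3/2},\qquad s=1-(1+\tau^2)^{-1/2}.$$

We have $s\ge\tau^2/4$, so $\ln(1/s)\le6\ln(eL/r)$.

Let $\mathbf G=\mathbf B_1$ and $\mathbf G'=\mathbf B_{1-s}+\sqrt s\,\mathbf W'$, where $\mathbf W'$ is an independent standard Gaussian matrix. We first show that

$$\Pr\big[|N(\mathbf G)-N(\mathbf G')|\ge9r\big]\le2e^{-r^2/8}. \tag{12}$$

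The matrices $\mathbf G$ and $\mathbf G'$ are standard Gaussian with entrywise correlation $1-s$. The index is scale invariant, so the two indices have the same joint law as $N(\mathbf G)$ and $N(\mathbf G+\tau\mathbf W')$.

Stack $\mathbf G$ and $\mathbf W'$ into a $2L\times M$ matrix $\mathbf Z$. Let $\mathbf O$ be an independent Haar-distributed orthogonal $2L\times2L$ matrix, with upper and lower halves $\mathbf O_1$ and $\mathbf O_2$. Since $\mathbf{OZ}$ has the law of $\mathbf Z$, we may replace the pair by $\mathbf O_1\mathbf Z$ and $(\mathbf O_1+\tau\mathbf O_2)\mathbf Z$.

Condition on $\mathbf Z$. Write $N'$ for the function in Eq. (5) with $\mathbf D$ replaced by $\mathbf{ZDZ}^\dagger$, which is almost surely invertible. Let $\mathbf S$ be the square root of an independent $L\times L$ white Wishart matrix with $2L$ degrees of freedom. By the polar decomposition, $\boldsymbol\Gamma=\mathbf{SO}_1$ is a standard Gaussian $L\times2L$ matrix. Left multiplication by $\mathbf S$ preserves the index, so the two indices are

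$$N'(\boldsymbol\Gamma)\quad\text{and}\quad N'(\boldsymbol\Gamma+\mathbf E),\qquad \mathbf E=\tau\mathbf{SO}_2 .$$

The chi-square Chernoff bound gives $\|\mathbf E\|_F=\tau\|\boldsymbol\Gamma\|_F\le2\tau L$, except with probability at most $(2/e)^{L^2}\le e^{-r^2/8}$. When this holds, separate the $r$ largest singular values to write $\mathbf E=\mathbf E_1+\mathbf E_2$ with

$$\|\mathbf E_1\|\le\frac{2\tau L}{\sqrt r}=\frac r{4\sqrt L},\qquad \operatorname{rank}\mathbf E_2\le r.$$

Adding $\mathbf E_2$ leaves the quadratic form on $\mathbb R^L$ unchanged on a subspace of codimension at most $r$. It therefore changes the index by at most $r$. Appendix B shows that, except with probability $e^{-r^2/8}$, every perturbation of norm at most $r/(4\sqrt L)$ changes $N'(\boldsymbol\Gamma)$ by less than $8r$. This proves Eq. (12).

Given the Brownian path, the conditional mean of $N(\mathbf G')$ is $Y_{1-s}$. Thus

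$$|Y_1-Y_{1-s}|\le9r+L\Pr\big[|N(\mathbf G)-N(\mathbf G')|\ge9r\ \big|\ \mathbf B\big].$$

Markov's inequality and the bound $2L\le e^{r/8}$ give

$$\Pr\big[|Y_1-Y_{1-s}|\ge10r\big]\le(2L/r)e^{-r^2/8}\le e^{-r^2/16}.$$

Combining this with Eq. (9) at $z=2r$, we obtain

$$\Pr\big[|N-\langle N\rangle|\ge12r\big]\le3\exp\left[-\frac{r^2}{16\ln(eL/r)}\right].$$

Since $k/24\le r\le k/12$, Eq. (11) follows. ∎

## 7. RANDOM RESTARTS

We can now answer the Restart Problem.

**Proposition 4**

Under the assumptions of Section 3, run Eq. (2) from $n$ centered Gaussian starts with a common $\boldsymbol\Sigma$. Let $0<\delta<1$ and

$$w=c_3\sqrt{\ln(eL)\,\ln(en/\delta)}.$$

1. With probability at least $1-\delta$, the runs reach at most $w+1$ different local maxima. On the same event, the final values of J for any two runs differ by no more than the largest J attainable with at most $w$ channels.
2. If $L\ge2$ and all $L+1$ local maxima exist, then one of them is reached with probability at most $c_1\exp(-c_2L^2/7)$ per run.

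**Proof**

Choose $c_3$ large. By Propositions 1 and 3 and a union bound, all $n$ labels lie within $w/2$ of $\langle N\rangle$ with probability at least $1-\delta$. This is automatic if $w/2>L$.

The eigenvalue lists for $\mathcal M_N$ and $\mathcal M_{N'}$ differ in at most $|N-N'|$ entries. Since J is a sum of nonnegative terms, one for each eigenvalue, the difference in J is at most the value of J on some set of $|N-N'|$ eigenvectors. This proves the first statement.

For the second, one of the labels $0$ and $L$ is at least $L/2$ from $\langle N\rangle$. Apply Eq. (11) with $k=L/2$, and note that $4\ln(2e)<7$. ∎

## 8. EXAMPLE AND SHARPNESS

The rare maximum can be the global one. Let $M=2m$ with $m\ge L$, let $0<d<1$, and take

$$\mathbf K_2=\boldsymbol\Sigma=\mathbf I,\qquad \mathbf K_1=\operatorname{diag}\big((1+d)\mathbf I_m,\ (1-d)\mathbf I_m\big).$$

By symmetry, $\langle N\rangle=L/2$ for centered starts. The value $J_N$ on $\mathcal M_N$ satisfies

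$$\frac{J_N}{J_0}=1-\frac{2d}{1+d}\,\frac NL .$$

The global maximum is $\mathcal M_0$, while for large $L$ a typical run attains about the fraction $1/(1+d)$ of it. Exceeding that fraction by $\gamma$, with $1/L\le\gamma\le1$, requires $N\le L/2-\gamma L$. By Eq. (11), this has probability at most $c_1\exp[-c_2\gamma^2L^2/\ln(e/\gamma)]$, for every $m\ge L$.

The same example shows that the orders of our bounds are correct at both ends. As $m\to\infty$, the central limit theorem shows that $\mathbf{WDW}^\dagger/(d\sqrt M)$ converges in law to a GOE matrix $\mathbf X$, with density proportional to $\exp(-\operatorname{tr}\mathbf X^2/4)$. The limit theorem of [8] and Eq. (6) then give

$$\big(\pi^{-2}-o(1)\big)\ln L\le\sup_{M,\mathbf D}\operatorname{Var}N\le\ln L+2 .$$

For the exponent $L^2$, choose $c_4$ so that $\|\mathbf X\|<c_4\sqrt L$ with probability at least $1/2$. Let $\mathbf X_0$ be $c_4\sqrt L$ times any diagonal sign matrix. Every matrix within operator distance less than $c_4\sqrt L$ of $\mathbf X_0$ has the index of $\mathbf X_0$.

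Translating a centrally symmetric set by $\mathbf X_0$ multiplies its probability by at least $\exp(-\operatorname{tr}\mathbf X_0^2/4)$. In the limit, every label therefore has probability at least $\frac12\exp(-c_4^2L^2/4)$. The order $L^2$ in Proposition 4 cannot be increased.

## 9. CONCLUSIONS

For equal-mean Gaussian classes and the flow in Eq. (2), no choice of covariances or centered Gaussian starts spreads the runs over the $L+1$ local maxima when $L$ is large. Polynomially many runs reach $O(\ln L)$ of them, and reaching all of them takes $\exp[\Omega(L^2)]$ runs. This holds for each of the five FOMs in [1].

Proposition 1 also indicates a remedy. One generic start with each possible index reaches all of the maxima in at most $L+1$ runs. The index of a start can be read from the $L\times L$ matrix $\mathbf C_1-\mathbf C_2$ before any iteration is performed.

We have not treated finite step sizes, a signal in the mean, or the unpreconditioned iteration when the identity is not a linear combination of $\mathbf K_1$ and $\mathbf K_2$. The constants in Eq. (11) were not optimized. Its exponent has the form found for the GOE in [9], but we have established sharpness only for the variance and for deviations of order $L$.

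## APPENDIX A: GRADIENT OF THE SMOOTHED INDEX

We prove Eq. (8) for invertible $\mathbf D$ and $M\ge2L$.

The function $N(\mathbf G)$ is locally constant where $\det(\mathbf{GDG}^\dagger)\ne0$. Let $\mathcal Z$ be the set of full-rank $\mathbf G$ for which $\mathbf{GDG}^\dagger$ has a one-dimensional kernel. The rest of the zero set of the determinant is closed and has codimension at least two. Indeed, rank-deficient matrices have codimension $M-L+1$. On full-rank matrices the map $\mathbf G\mapsto\mathbf{GDG}^\dagger$ is a submersion, so larger kernels occur in codimension three.

At a point of $\mathcal Z$, let $\mathbf u$ be a unit kernel vector. The vanishing eigenvalue has gradient $2\mathbf u(\mathbf{DG}^\dagger\mathbf u)^\dagger\neq\mathbf 0$. Thus $\mathcal Z$ is a smooth hypersurface whose unit normal has the rank-one form $\mathbf{uw}^\dagger$, with $|\mathbf w|=1$, and $N$ increases by one across it. A set of codimension two does not contribute to the distributional gradient of a bounded function. Hence

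$$\nabla N=\mathbf{uw}^\dagger\,dS, \tag{A1}$$

where $dS$ is surface measure on $\mathcal Z$. Let $\nu$ be $dS$ weighted by the density of $\mathbf G_0+\mathbf W$.

We claim that for every $\mathbf x\in\mathbb R^L$,

$$\int|\mathbf x^\dagger\mathbf u|\,d\nu\le\sqrt{2/\pi}\;|\mathbf x|. \tag{A2}$$

After scaling $\mathbf x$ and rotating the rows, we may take $\mathbf x$ to be the first coordinate vector. Then $|\mathbf x^\dagger\mathbf u|$ is the length of the first row of the normal. By the coarea formula, the integral is the average, over the other rows, of the Gaussian surface area of the slice of $\mathcal Z$ in the first row.

For almost every choice of the other rows, the determinant is a nonzero quadratic polynomial in the first row. Kane [13, Theorem 2] proves that the set where a polynomial of degree $p$ is positive has standard Gaussian surface area at most $p/\sqrt{2\pi}$. Translation preserves the degree, so the case $p=2$ gives Eq. (A2).

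Now let $\mathbf E$ be any $L\times M$ matrix. Put $\mathbf x=\mathbf E\boldsymbol\xi$ in Eq. (A2), with $\boldsymbol\xi$ a standard Gaussian vector, and average over $\boldsymbol\xi$. Since $\langle|\boldsymbol\xi^\dagger\mathbf E^\dagger\mathbf u|\rangle=\sqrt{2/\pi}\,|\mathbf E^\dagger\mathbf u|$, we obtain

$$\int|\mathbf E^\dagger\mathbf u|\,d\nu\le\langle|\mathbf E\boldsymbol\xi|\rangle\le\|\mathbf E\|_F. \tag{A3}$$

By Eq. (A1), the derivative of $N_1$ at $\mathbf G_0$ in the direction $\mathbf E$ is $\int\mathbf u^\dagger\mathbf{Ew}\,d\nu$. Equation (A3) therefore gives $\|\nabla N_1\|_F\le1$ everywhere. Since $N_s(\mathbf G)=N_1(\mathbf G/\sqrt s)$, the first part of Eq. (8) follows.

Taking $\mathbf E$ with orthonormal rows in Eq. (A3) gives $\nu(\mathcal Z)\le\sqrt L$. By Eq. (A1), $\|\nabla N_s\|_F$ is at most the convolution of $dS$ with the Gaussian density of variance $s$. The expectation of this convolution at $\mathbf G_0+\mathbf B_{1-s}$ is $\nu(\mathcal Z)$. This proves the second part of Eq. (8).

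## APPENDIX B: STABILITY OF THE INDEX

Let $\mathbf D$ be an invertible symmetric $2L\times2L$ matrix, and let $\boldsymbol\Gamma$ be a standard Gaussian $L\times2L$ matrix. Let $r\ge8\ln(2L)$ be an integer, and put $\eta=r/(4\sqrt L)$. We prove

$$\Pr\Big[\max_{\|\mathbf E\|\le\eta}|N(\boldsymbol\Gamma+\mathbf E)-N(\boldsymbol\Gamma)|\ge8r\Big]\le e^{-r^2/8}. \tag{B1}$$

We may assume $8r\le L$, since otherwise the event is empty.

**Linearization.** For a matrix $\boldsymbol\Gamma$ with $\ell\le L$ rows and a scale $\rho>0$, define

$$\mathbf H_\rho=\begin{bmatrix}\rho\mathbf D^{-1}&\boldsymbol\Gamma^\dagger\\ \boldsymbol\Gamma&\mathbf 0\end{bmatrix},\qquad \mathbf R=(\mathbf H_\rho-i\eta\mathbf I)^{-1},\qquad \mathbf P=\eta\operatorname{Im}\mathbf R=\eta^2(\mathbf H_\rho^2+\eta^2\mathbf I)^{-1}.$$

Then $\mathbf 0\preceq\mathbf P\preceq\mathbf I$. Let $\mathbf A_\rho$ be the upper-left block of $\mathbf P$. Put $\alpha_\rho=\operatorname{tr}\mathbf A_\rho$, and let $\beta_\rho$ be the trace of the lower-right block.

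With $\mathbf Q=\mathbf I+\boldsymbol\Gamma^\dagger\boldsymbol\Gamma/\eta^2$, the upper-left block of $\mathbf R$ is $(\rho\mathbf D^{-1}-i\eta\mathbf Q)^{-1}$. Setting $\mathbf V=\mathbf Q^{-1/2}\mathbf D^{-1}\mathbf Q^{-1/2}$, we find

$$\mathbf A_\rho=\mathbf Q^{-1/2}\,\eta^2(\rho^2\mathbf V^2+\eta^2\mathbf I)^{-1}\,\mathbf Q^{-1/2}. \tag{B2}$$

Thus $\mathbf A_\rho$ decreases to zero in the semidefinite order as $\rho$ increases. This monotonicity will let us choose $\rho$ depending on $\boldsymbol\Gamma$ without a union bound over scales.

As $\rho\to0$, the difference $\alpha_\rho-\beta_\rho$ tends to $2L-\ell>0$, because $\boldsymbol\Gamma^\dagger\boldsymbol\Gamma$ and $\boldsymbol\Gamma\boldsymbol\Gamma^\dagger$ have the same nonzero eigenvalues. As $\rho\to\infty$, it tends to $-\ell$. Hence $\alpha_\rho=\beta_\rho$ for some $\rho$.

Let $p_\ell(x)$ be the probability, for a standard Gaussian $\boldsymbol\Gamma$ with $\ell$ rows, that some $\rho$ satisfies both $\alpha_\rho\ge x$ and $\beta_\rho\ge x$.

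By the Schur complement formula, the number of negative eigenvalues of $\mathbf H_\rho$ is $N(\boldsymbol\Gamma)$ plus the number of negative eigenvalues of $\mathbf D$. On the event in Eq. (B1), Weyl's inequality shows that every $\mathbf H_\rho$ has at least $8r$ eigenvalues in $[-\eta,\eta]$. Each contributes at least $1/2$ to $\operatorname{tr}\mathbf P$, so $\alpha_\rho+\beta_\rho\ge4r$. Choosing $\rho$ with $\alpha_\rho=\beta_\rho$ shows that the probability in Eq. (B1) is at most $p_L(2r)$.

**Removing a row.** Let $\mathbf g_j^\dagger$ be row $j$ of $\boldsymbol\Gamma$, and let a superscript $(j)$ indicate that this row has been deleted. We also write $j$ for the corresponding coordinate of $\mathbf H_\rho$. With $\mathbf R^{(j)}$ padded by zeros,

$$\mathbf R-\mathbf R^{(j)}=\mathbf{Re}_j\mathbf e_j^\dagger\mathbf R/R_{jj}.$$

Since $|\mathbf{Re}_j|^2=\operatorname{Im}R_{jj}/\eta$, this rank-one matrix has trace norm at most $1/\eta$. Deleting a row therefore changes each of $\alpha_\rho$ and $\beta_\rho$ by at most one.

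The Schur complement formula also shows that $1/R_{jj}$ has imaginary part $-\eta-\mathbf g_j^\dagger\mathbf A_\rho^{(j)}\mathbf g_j/\eta$. Consequently,

$$P_{jj}\le\frac{\eta^2}{\eta^2+\mathbf g_j^\dagger\mathbf A^{(j)}_\rho\mathbf g_j}. \tag{B3}$$

Suppose that $\alpha_\rho,\beta_\rho\ge x>1$. The at most $L$ diagonal entries that sum to $\beta_\rho$ lie in $[0,1]$, so at least $x/2$ of them satisfy $P_{jj}\ge x/(2L)$. For each such $j$,

$$\alpha^{(j)}_\rho\ge x-1,\qquad \beta^{(j)}_\rho\ge x-1,\qquad \mathbf g_j^\dagger\mathbf A^{(j)}_\rho\mathbf g_j\le2L\eta^2/x. \tag{B4}$$

Let $\rho_j$ be the largest scale at which $\alpha^{(j)}\ge x-1$, and put $\mathbf U_j=\mathbf A^{(j)}_{\rho_j}$. This matrix depends only on the rows other than $j$. It satisfies $\mathbf 0\preceq\mathbf U_j\preceq\mathbf I$ and $\operatorname{tr}\mathbf U_j\ge x-1$. By Eq. (B2), $\mathbf U_j\preceq\mathbf A^{(j)}_\rho$, so the last inequality in Eq. (B4) also holds with $\mathbf U_j$.

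Condition on the other rows. Using $\langle\exp(-\mathbf g_j^\dagger\mathbf U_j\mathbf g_j/2)\rangle=\det(\mathbf I+\mathbf U_j)^{-1/2}$ and the inequality $1+u\ge2^u$ on $[0,1]$, we get

$$\Pr\big[\mathbf g_j^\dagger\mathbf U_j\mathbf g_j\le2L\eta^2/x\big]\le e^{L\eta^2/x}\,2^{-(x-1)/2}.$$

We now sum over $j$ and use the fact that at least $x/2$ rows qualify:

$$p_\ell(x)\le\frac{2L}x\,e^{L\eta^2/x}\,2^{-(x-1)/2}\;p_{\ell-1}(x-1). \tag{B5}$$

**Iteration.** Apply Eq. (B5) for $x=2r,2r-1,\dots,r+1$, starting from $\ell=L$. At each step,

$$\frac{2L}{x}\le e^{r/8},\qquad \frac{L\eta^2}{x}\le\frac r{16},\qquad 2^{-(x-1)/2}\le e^{-r/3}.$$

Each of the $r$ factors is therefore at most $e^{-r/8}$. It follows that $p_L(2r)\le e^{-r^2/8}$, which proves Eq. (B1).
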